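# A finite-sample ceiling on the coverage of empirical likelihood stress regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glasserman, Kang and Kang construct confidence regions for the most likely loss scenario by scaling empirical likelihood regions. In their simulations the coverage approaches its nominal level from below. We ask whether such a shortfall is forced, and we prove that it is for the direction of the scenario, when the loss is linear and the market factors are a centred normal variance mixture. The key result is a finite-sample inequality. For $n$ observations from any centred normal variance mixture in dimension $m<n$, the empirical likelihood statistic is stochastically larger than $(2n-3)/(2n-m-2)$ times a $\chi^2_m$ variable. Chi-square regions for the centre therefore undercover at every sample size and every confidence level. For the original stress regions with $d$ factors, no scaling multiplier restores nominal coverage in an explicit range of sample sizes, roughly $n\le d^2/2$. For normal, Laplace and finite-mean $t$ losses, we also show that empirical likelihood intervals understate expected shortfall more often than their nominal level allows.

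## 1. Introduction

A reverse stress test looks for the most likely movement of market factors that produces a given loss. Glasserman *et al.* (2015), henceforth GKK, estimate this scenario from the observations whose losses exceed the threshold. They form an empirical likelihood (EL) region for the conditional mean of the factors and multiply it by a constant determined by the tails. They justify the procedure as the sample size and the loss level grow.

Large losses are scarce, so coverage in finite samples matters, and table 1 of GKK reports it for multivariate $t$ factors. The errors are one-sided. Regions with nominal level 95% cover as little as 25% of the time, while no entry exceeds its nominal level by as much as two simulation standard errors. Is there any sample size, loss level or tail behaviour for which the chi-square calibration errs on the safe side?

A scenario has a size, fixed in advance by the loss threshold, and a direction, which says how the factors combine. For the direction we answer the question completely, for linear losses and centred normal variance mixtures: the calibration never errs on the safe side. These mixtures include the normal, Laplace, $t$ and symmetric generalized hyperbolic examples of GKK. No moment condition is needed.

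The answer rests on an inequality for EL itself (Theorem 1), which appears to be new even for standard normal observations in one dimension. We obtain it in two steps. First, Ehrhard's inequality and a connectedness argument bound the solid angle of a convex cone that describes rejection in one dimension. Then an isoperimetric inequality on the sphere carries this bound to every dimension. The bound involves the constant $n-3/2$, and we show that it would be false with any constant above $n$.

The regions of GKK also spend one degree of freedom on the size of the scenario. We prove that they undercover, whatever multiplier is used, when $n$ is at most about $d^2/2$. For larger $n$ we reduce the problem to a one-dimensional question about the losses. We settle one of its two tails for normal, Laplace and $t$ losses, and the two-sided question remains open.

Undercoverage of EL has long been seen in simulations, and it motivates modifications such as that of Tsao and Wu (2013). The expansion of DiCiccio *et al.* (1991) explains it for large $n$ under moment and smoothness conditions. Hjort *et al.* (2009), Chen *et al.* (2009) and the preprint arXiv:2612.22418 give limit theorems with growing dimension. The closest finite-sample result is that of Tsao (2004), who bounds coverage by the probability that the convex hull of the data contains the mean. That bound does not depend on the confidence level, and it tends to one exponentially fast as $n$ grows in fixed dimension. Ours never exceeds the nominal level. Finite-sample comparisons between a likelihood ratio and its limit are known in some parametric families; see Zubkov and Serov (2013) for the binomial. Our conclusion contrasts with that of Bakirov and Székely (2006), who show that Student's test is conservative for normal mixtures at conventional levels.

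Section 2 formulates the coverage problem. Section 3 states the inequality for EL, and section 4 applies it to stress scenarios. Section 5 concludes. All proofs are in the appendix.

## 2. The coverage problem

Let the vector of market factors be

$$\mathbf Z=S\,\mathbf A\mathbf N,\qquad \mathbf N\sim N(0,\mathbf I_d),\tag{1}$$

where $d\ge2$, the matrix $\mathbf A$ is invertible, and $S>0$ is independent of $\mathbf N$. The loss is $L=\mathbf c^\top\mathbf Z$ with $\mathbf c\ne0$, and the threshold is $\ell>0$. Put $\boldsymbol\Sigma=\mathbf A\mathbf A^\top$ and $\boldsymbol\beta=\boldsymbol\Sigma\mathbf c/(\mathbf c^\top\boldsymbol\Sigma\mathbf c)$.

The density of $\mathbf Z$ is a strictly decreasing function of $\mathbf z^\top\boldsymbol\Sigma^{-1}\mathbf z$. The most likely scenario given $L\ge\ell$ is therefore $\mathbf z^*=\ell\boldsymbol\beta$. If $\mathbb ES<\infty$, the conditional mean is $e_\ell\boldsymbol\beta$, where $e_\ell=\mathbb E[L\mid L\ge\ell]$ is the expected shortfall. The exact multiplier of GKK is then $\kappa_\ell=\ell/e_\ell$.

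Let $\mathbf Z_1,\dots,\mathbf Z_n$ be independent draws of $\mathbf Z$ given $L\ge\ell$. The EL region with critical value $x>0$ is

$$\mathcal C(x)=\Big\{\sum_i w_i\mathbf Z_i:\ w_i>0,\ \sum_i w_i=1,\ -2\sum_i\log(nw_i)\le x\Big\}.$$

Write $F_m$ for the $\chi^2_m$ distribution function and $x_{\alpha,m}$ for its $1-\alpha$ quantile. The region of GKK is $\kappa_\ell\,\mathcal C(x_{\alpha,d})$.

Regressing $\mathbf A\mathbf N$ on $\mathbf c^\top\mathbf A\mathbf N$ gives

$$\mathbf Z_i=L_i\boldsymbol\beta+S_i\mathbf B\mathbf G_i.\tag{2}$$

The columns of the fixed matrix $\mathbf B$ form a basis of $\mathbf c^\perp$. The $\mathbf G_i$ are independent $N(0,\mathbf I_{d-1})$ vectors, independent of all the pairs $(L_i,S_i)$. Selecting large losses changes the distribution of these pairs but leaves the $\mathbf G_i$ unchanged.

For vectors $\mathbf y_1,\dots,\mathbf y_n$, define the EL statistic at the origin by

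$$W(\mathbf y_i)=\inf\Big\{-2\sum_i\log(nw_i):\ w_i>0,\ \sum_iw_i=1,\ \sum_iw_i\mathbf y_i=0\Big\},$$

with $\inf\emptyset=\infty$. By (2), for any $\kappa>0$,

$$\mathbf z^*\in\kappa\,\mathcal C(x)\iff W\big((L_i-\ell/\kappa,\ S_i\mathbf G_i)\big)\le x.\tag{3}$$

The multiplier affects only the first coordinate. The other $d-1$ coordinates determine whether the region contains the right direction.

## 3. Empirical likelihood under normal mixtures

For $1\le m<n$, let $B_m$ have the Beta$(m/2,(n-m)/2)$ distribution, and set

$$\theta_{n,m}=\frac{2n-m-2}{2n-3}\le1.$$

**Theorem 1.** *Let $1\le m<n$. Let $\mathbf G_1,\dots,\mathbf G_n$ be independent $N(0,\mathbf I_m)$ vectors, let $s_1,\dots,s_n$ be any positive constants, and put $W=W(s_i\mathbf G_i)$. For every $x>0$,*

$$\mathbb P(W\le x)<\mathbb P\big(B_m\le1-e^{-x/(n-3/2)}\big)\tag{4}$$

*and*

$$\mathbb P(W\le x)<F_m(\theta_{n,m}x)\le F_m(x).\tag{5}$$

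*For every such $m$ and $n$, (4) fails for equal scales and small $x$ if $n-3/2$ is replaced by a number greater than $n$.*

By conditioning, the bounds hold for random scales independent of the $\mathbf G_i$, with arbitrary dependence among the scales. Since $W$ is invariant under invertible linear maps, they hold for every nonsingular scatter matrix. Thus the usual EL region for the centre of a normal variance mixture always has less than nominal coverage. When $m\ge n$ the observations are linearly independent, and the coverage is zero.

The effect of dimension in (5) is close to the true effect for normal data. In that case the Bartlett factor of DiCiccio *et al.* (1991) is $1+(m+2)/(2n)$, while for fixed $m$

$$1/\theta_{n,m}=1+(m-1)/(2n)+O(n^{-2}).$$

The theorem does need a distributional assumption. For two independent observations equal to $\pm1$ with equal probabilities, $W=0$ with probability $1/2$, so low-level intervals overcover.

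## 4. From the ceiling to the most likely loss scenario

### 4.1. Arbitrary multipliers

Throughout this section the model is that of section 2, with $2\le d\le n$ and $\theta=\theta_{n,d-1}$.

**Theorem 2.** *For every distribution of $S$, every $\ell>0$ and every $x>0$, the following hold.*

(i) $\mathbb P\big(\mathbf z^*\in\kappa\,\mathcal C(x)\text{ for some }\kappa>0\big)<F_{d-1}(\theta x)$.

(ii) *Let $\kappa>0$ be a constant or a function of the losses, and let $W_0=W(L_i-\ell/\kappa)$. Then*

$$\mathbb P\big(\mathbf z^*\in\kappa\,\mathcal C(x)\mid L_1,\dots,L_n\big)\le F_{d-1}\big(\theta(x-W_0)\big),$$

*with strict inequality when $W_0<x$.*

Part (i) allows the multiplier to be chosen with hindsight. Part (ii) says that, whatever losses are observed, the $d-1$ directional coordinates add stochastically more to the statistic than the $d-1$ degrees of freedom allowed for them.

To get a region for the direction alone, scale each point of $\mathcal C(x)$ so that its loss equals the threshold:

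$$\mathcal D(x)=\{\ell\,\mathbf z/(\mathbf c^\top\mathbf z):\mathbf z\in\mathcal C(x)\}.$$

This requires no tail index. The event $\mathbf z^*\in\mathcal D(x)$ is the event in part (i). If $\mathbb ES^2<\infty$, its probability tends to $F_{d-1}(x)$ as $n\to\infty$ (Owen 2001, Theorem 3.2), so the asymptotically correct critical value is $x_{\alpha,d-1}$.

**Corollary 1.** *Let $0<\alpha<1$.*

(i) *The region $\mathcal D(x_{\alpha,d-1})$ has coverage less than $1-\alpha$.*

(ii) *For every multiplier $\kappa$, including data-dependent ones, the region $\kappa\,\mathcal C(x_{\alpha,d})$ has coverage less than $1-\alpha$ provided that*

$$\frac{2n-d-1}{2n-3}\le\frac{x_{\alpha,d-1}}{x_{\alpha,d}}.\tag{6}$$

At the 95% level, (6) holds for $n\le11$ when $d=5$ and for $n\le54$ when $d=10$. These ranges include $(d,n)=(5,10)$ and $(10,50)$, the two settings with the lowest coverage in table 1 of GKK. A better estimate of the tail index could not have brought those entries up to 95%.

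As $d\to\infty$ with $\alpha$ fixed, $x_{\alpha,d}\sim d$ and $x_{\alpha,d}-x_{\alpha,d-1}\to1$. Condition (6) then reads $n\le(1+o(1))d^2/2$.

The ceilings hold uniformly over all mixtures, and coverage under heavy tails can lie well below them.

### 4.2. The loss coordinate

With $\kappa=\kappa_\ell$, the variable $W_0$ is the EL statistic for expected shortfall at a known threshold; see Baysal and Staum (2008) for related intervals. The losses are skewed, so Theorem 1 does not apply to them. Its proof still controls the error that matters most in risk management, which is understating the loss.

Write the density of $L$ on $[\ell,\infty)$ as $e^{-V}$. Under (1), $V$ is smooth and increasing there. Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and $u_+=\max(u,0)$.

**Theorem 3.** *Suppose that $\mathbb ES<\infty$ and that $(V'')_+$ is nonincreasing on $[\ell,\infty)$. For every $x>0$,*

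$$\mathbb P\big(\mathbf c^\top\mathbf z<\ell\text{ for every }\mathbf z\in\kappa_\ell\,\mathcal C(x)\big)>\bar\Phi(\sqrt x).\tag{7}$$

*Moreover,*

$$\mathbb P\big(\mathbf z^*\in\kappa_\ell\,\mathcal C(x)\big)\le\mathbb P\big(\xi_+^2+\chi^2_{d-1}/\theta\le x\big),\tag{8}$$

*where $\xi$ is standard normal and independent of $\chi^2_{d-1}$.*

The condition on $V$ holds at every threshold for normal and Laplace losses, since $V''$ is constant. It also holds for $t_\nu$ losses: at unit scale, $V''(y)=(\nu+1)(\nu-y^2)/(\nu+y^2)^2$, which decreases until $\sqrt\nu$ and is negative afterwards.

On the event in (7), no scenario in the reported region reaches the loss threshold. Equivalently, the EL interval for $e_\ell$ lies entirely below $e_\ell$. For an interval with nominal level $1-\alpha$, this happens with probability greater than $\alpha/2$.

## 5. Concluding remarks

For linear losses and centred normal variance mixtures, chi-square calibration overstates the confidence that can be placed in the direction of a stress scenario. This holds for every sample size, threshold and mixing distribution. A standard randomization argument offers a remedy. At the true scenario, the residuals $\mathbf Z_i-L_i\mathbf z^*/\ell$ are independent and symmetric, so calibrating their EL statistic by random sign changes gives at least nominal coverage.

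We have not determined whether (4) holds with $n$ in place of $n-3/2$. If it did, the ceiling would be the coverage of the normal-theory likelihood ratio region under normality.

Nor have we shown that $W_0$ dominates $\chi^2_1$. By Theorem 2(ii), that would extend Corollary 1(ii) to all $n$ for the exact multiplier. A proof would have to combine the two tails, because the counterpart of (7) for overstatement is false. For Laplace losses, the sample mean exceeds $e_\ell$ with probability less than $1/2$.

## Appendix A. Proofs

### A.1. Main results

We first derive the theorems from four lemmas, which are proved in sections A.2–A.5. Let $\gamma$ denote standard Gaussian measure on $\mathbb R^n$. We use two published inequalities.

**(E)** (Ehrhard 1983.) For nonempty open convex sets $K,K'\subset\mathbb R^n$ and $0<\tau<1$,

$$\Phi^{-1}\big(\gamma(\tau K+(1-\tau)K')\big)\ge\tau\,\Phi^{-1}(\gamma(K))+(1-\tau)\,\Phi^{-1}(\gamma(K')).$$

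**(Q)** Let $2\le m<n$, and let $E$ be a uniformly distributed $m$-dimensional subspace of $\mathbb R^n$. Let $D$ be a pointed convex cone whose intersection with the unit sphere is a smooth, strictly convex body. Then $\mathbb P(E\cap D\ne\{0\})$ is at least its value for the circular cone with the same solid angle.

By the Cauchy–Crofton formula, the probability in (Q) is a constant multiple of a spherical quermassintegral. So (Q) is the inequality between quermassintegrals and volume on the sphere; see Chen *et al.* (2022). It also follows from the spherical isoperimetric inequality and the inequalities of Chen and Sun (2022). Describing a random convex program by a cone and a random subspace is a familiar device; see Amelunxen *et al.* (2014).

Put $\varphi(v)=v-1-\log v$ and

$$\mathcal V_x=\Big\{\mathbf v\in(0,\infty)^n:\ 2\sum_i\varphi(v_i)\le x\Big\},$$

a compact convex set containing $\mathbf 1=(1,\dots,1)$. If $v_i=\tau nw_i$ with $\sum_iw_i=1$, then $\sum_i\varphi(v_i)=n\varphi(\tau)-\sum_i\log(nw_i)$. Minimizing over $\tau$ gives

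$$W(\mathbf y_i)=\inf\Big\{2\sum_i\varphi(v_i):\ v_i>0,\ \sum_iv_i\mathbf y_i=0\Big\}.\tag{9}$$

The infimum is attained when it is finite.

*Proof of Theorem 1.* Define the open convex cone

$$D=\Big\{\mathbf g\in\mathbb R^n:\ \sum_iv_is_ig_i>0\text{ for all }\mathbf v\in\mathcal V_x\Big\}.$$

Lemma 1, with $h_i(u)=s_iu$, gives $\gamma(D)>\bar\Phi(\sqrt x)$.

Let $\mathbf G$ be the $n\times m$ matrix with rows $\mathbf G_i^\top$. Its column space $E$ is a uniformly distributed $m$-dimensional subspace. If $\mathbf G\boldsymbol\lambda\in D$ for some $\boldsymbol\lambda$, then $\boldsymbol\lambda^\top\sum_iv_is_i\mathbf G_i>0$ for every $\mathbf v\in\mathcal V_x$, so $W>x$ by (9). Hence

$$\mathbb P(W>x)\ge\mathbb P(E\cap D\ne\emptyset).\tag{10}$$

Define $b\in(0,1)$ by $\mathbb P(B_1\le b)=F_1(x)$. We claim that

$$\mathbb P(W\le x)<\mathbb P(B_m\le b).\tag{11}$$

For $m=1$, the cones $D$ and $-D$ are disjoint. The right side of (10) is therefore $2\gamma(D)>1-F_1(x)$, which proves (11).

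For $m\ge2$, consider the circular cone $\{\mathbf g:g_1\ge\sqrt b\,\|\mathbf g\|\}$. Its Gaussian measure is $\frac12\mathbb P(B_1\ge b)=\bar\Phi(\sqrt x)$. It meets $E\setminus\{0\}$ exactly when the projection of the first coordinate vector on $E$ has squared length at least $b$. That squared length is distributed as $B_m$.

Now $D$ lies in an open half-space and has strictly larger measure than this circular cone. Approximating from inside, we can choose a cone as in (Q) that is contained in $D\cup\{0\}$ and still has strictly larger measure. By (Q), it meets $E\setminus\{0\}$ with probability greater than $\mathbb P(B_m\ge b)$. Together with (10), this proves (11).

Let $u=-\log(1-b)$. The case $m=1$ of Lemma 3 gives

$$F_1(x)=\mathbb P(B_1\le b)\ge F_1\big((n-3/2)u\big),$$

so $u\le x/(n-3/2)$. Thus (11) implies (4). For $m=1$, (5) is (11). For $m\ge2$, Lemma 3 gives

$$\mathbb P(B_m\le b)\le F_m\big((n-1-m/2)u\big)\le F_m(\theta_{n,m}x),$$

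which proves (5).

For the last assertion, take $s_i=1$ and fix $\epsilon\in(0,1)$. Since $2\varphi(v)\sim(v-1)^2$ as $v\to1$, for small $x$ the set $\mathcal V_x$ contains the ball with centre $\mathbf 1$ and squared radius $(1-\epsilon)x$. The squared distance from $\mathbf 1$ to $E^\perp$ is distributed as $nB_m$. By (9),

$$\mathbb P(W\le x)\ge\mathbb P\big(B_m\le(1-\epsilon)x/n\big).$$

Given $\rho>n$, choose $\epsilon$ with $(1-\epsilon)/n>1/\rho$. For small $x$, the right side then exceeds $\mathbb P(B_m\le1-e^{-x/\rho})$. $\square$

The bound $\mathbb P(W\le x)<F_m(x)$ does not depend on (Q). It follows from the case $m=1$ by using Lemma 2 to add one coordinate at a time.

*Proof of Theorem 2 and Corollary 1.* By (2), the event in (i) implies $W(S_i\mathbf G_i)\le x$. Conversely, if weights $w_i$ attain a value $W(S_i\mathbf G_i)\le x$, the event occurs with $\kappa=\ell/\sum_iw_iL_i$. Conditioning on the $S_i$ and applying (5) with $m=d-1$ proves (i).

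For (ii), condition on all the pairs $(L_i,S_i)$. If $W_0=\infty$, the coverage is zero by (3). Otherwise let $\mathbf v^0$ attain $W_0$ in (9). By Lemma 2, the statistic in (3) is at least

$$W_0+W(v_i^0S_i\mathbf G_i).$$

The scales $v_i^0S_i$ are positive and fixed by the conditioning. If $W_0<x$, apply (5) at the critical value $x-W_0$. If $W_0\ge x$, the coverage is zero because the second term is almost surely positive. Averaging over the $S_i$ proves (ii).

The corollary follows from (i), taking $x=x_{\alpha,d-1}$ and $x=x_{\alpha,d}$ respectively. $\square$

*Proof of Theorem 3.* By Lemma 4, we may write $L_i=T(\xi_i)$, where $T$ is convex and increasing and the $\xi_i$ are independent standard normal variables. Apply Lemma 1 with $h_i=e_\ell-T$. With probability greater than $\bar\Phi(\sqrt x)$,

$$\sum_iv_i(e_\ell-L_i)>0\quad\text{for every }\mathbf v\in\mathcal V_x.$$

Taking $v_i=nw_i$ shows that, on this event, every point of $\mathcal C(x)$ has loss less than $e_\ell$. Multiplying by $\kappa_\ell$ gives (7).

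On the same event, $W_0>x$. Since $x$ is arbitrary, $W_0$ is stochastically at least $\xi_+^2$. Taking expectations in Theorem 2(ii) gives (8). $\square$

### A.2. A Gaussian tail inequality

The product $M_\lambda$ below is the dual likelihood of Mykland (1995). We compare its tail with that of a Gaussian likelihood ratio.

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent standard normal variables. Let $\eta_i=h_i(\xi_i)$, where each $h_i:\mathbb R\to\mathbb R$ is concave and nonconstant and $\mathbb E\eta_i=0$. For every $x>0$,*

$$\mathbb P\Big(\sum_iv_i\eta_i>0\text{ for all }\mathbf v\in\mathcal V_x\Big)>\bar\Phi(\sqrt x).$$

*Proof.* Put $r=\sqrt x$ and $t_0=r^2/2$. For $\lambda>0$, let

$$M_\lambda=\prod_i(1+\lambda\eta_i)_+,\qquad p_\lambda(t)=\mathbb P(M_\lambda>e^t).$$

For $v>0$ and $u>-1$, the inequality $\log(v(1+u))\le v(1+u)-1$ gives $uv\ge\log(1+u)-\varphi(v)$. So if $M_\lambda>e^{t_0}$ and $\mathbf v\in\mathcal V_x$, then

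$$\lambda\sum_iv_i\eta_i\ge\log M_\lambda-x/2>0.$$

It therefore suffices to find $\lambda$ with $p_\lambda(t_0)>\bar\Phi(r)$.

Let $Q(t)=-t/r-r/2$, so that $\Phi(Q(t))=\mathbb P(e^{r\xi_1-r^2/2}>e^t)$ and $\Phi(Q(t_0))=\bar\Phi(r)$. Define

$$I_\lambda=\{t\in\mathbb R:\ p_\lambda(t)>\Phi(Q(t))\}.$$

We must show that $t_0\in I_\lambda$ for some $\lambda$.

*Each $I_\lambda$ is nonempty.* A nonconstant concave function on $\mathbb R$ is unbounded below, so $\mathbb E(1+\lambda\eta_i)_+>1$. By independence,

$$\int e^tp_\lambda(t)\,dt=\mathbb EM_\lambda>1=\int e^t\,\Phi(Q(t))\,dt.$$

*Each $I_\lambda$ is an interval.* The function $\log M_\lambda$ is concave in $(\xi_1,\dots,\xi_n)$, with values in $[-\infty,\infty)$. The sets $K_t=\{\log M_\lambda>t\}$ are therefore open and convex, and

$$\tau K_s+(1-\tau)K_t\subset K_{\tau s+(1-\tau)t}.$$

Also $p_\lambda<1$, because $M_\lambda$ vanishes with positive probability. By (E), $\Phi^{-1}(p_\lambda)$ is concave on the interval where $p_\lambda>0$. Since $Q$ is affine, $I_\lambda$ is an interval.

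*Some $I_\lambda$ contains $t_0$.* Suppose that none does. Let $\Lambda_-$ be the set of $\lambda$ for which $I_\lambda$ has a point below $t_0$, and $\Lambda_+$ the set for which it has a point above $t_0$. The two preceding steps show that these sets partition $(0,\infty)$. Both are open, because $p_\lambda(t)$ is lower semicontinuous in $\lambda$ by Fatou's lemma.

As $\lambda\to0$ we have $M_\lambda\to1$, so $p_\lambda(-1)\to1$. Thus $\Lambda_-$ is nonempty.

Let $\pi=\mathbb P(\eta_i>0\text{ for all }i)$, which is positive, and choose $t>t_0$ with $\Phi(Q(t))<\pi$. When all the $\eta_i$ are positive, $M_\lambda\to\infty$ as $\lambda\to\infty$. Hence $\liminf_{\lambda\to\infty}p_\lambda(t)\ge\pi$, and $\Lambda_+$ is nonempty.

This contradicts the connectedness of $(0,\infty)$. $\square$

### A.3. Adding coordinates

The next lemma combines the Pythagorean identity for Bregman projections (see Csiszár 1991) with the scale invariance of the divergence generated by $\varphi$.

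**Lemma 2.** *Suppose that $W(\mathbf y_i)$ is finite and is attained in (9) at $\mathbf v^0$. For any further vectors $\mathbf b_1,\dots,\mathbf b_n$,*

$$W\big((\mathbf y_i,\mathbf b_i)\big)\ge W(\mathbf y_i)+W(v_i^0\mathbf b_i).$$

*Proof.* Direct calculation gives

$$\varphi(v_i)=\varphi(v_i^0)+\varphi'(v_i^0)(v_i-v_i^0)+\varphi(v_i/v_i^0).$$

Suppose that $\mathbf v$ is positive, $\sum_iv_i\mathbf y_i=0$ and $\sum_iv_i\mathbf b_i=0$. The middle terms sum to zero, by the first-order condition for $\mathbf v^0$ on the subspace $\{\mathbf v:\sum_iv_i\mathbf y_i=0\}$. The ratios $v_i/v_i^0$ are feasible in (9) for the data $v_i^0\mathbf b_i$. Sum over $i$ and minimize over $\mathbf v$. $\square$

### A.4. Beta and chi-square distributions

The case $m=1$ of the following comparison is due to Wallace (1959).

**Lemma 3.** *The variable $-(n-1-m/2)\log(1-B_m)$ is stochastically at most $\chi^2_1$ when $m=1$, and stochastically at least $\chi^2_m$ when $2\le m<n$.*

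*Proof.* The density of $-\log(1-B_m)$ at $u>0$ is proportional to

$$(1-e^{-u})^{m/2-1}e^{-(n-m)u/2}=u^{m/2-1}e^{-(n-1-m/2)u/2}\left(\frac{\sinh(u/2)}{u/2}\right)^{m/2-1}.$$

The first two factors on the right are proportional to the density of $\chi^2_m/(n-1-m/2)$. The last factor is decreasing for $m=1$ and nondecreasing for $m\ge2$. A monotone likelihood ratio implies the corresponding stochastic order. $\square$

### A.5. Convexity of large losses

**Lemma 4.** *If $(V'')_+$ is nonincreasing on $[\ell,\infty)$, then the distribution of $L$ given $L\ge\ell$ is that of a convex increasing function of a standard normal variable.*

*Proof.* Let $z(y)=\Phi^{-1}\big(\mathbb P(L\le y\mid L\ge\ell)\big)$. This is a smooth increasing map from $(\ell,\infty)$ onto $\mathbb R$, and it suffices to prove that it is concave. Differentiating the identity $\Phi'(z)z'=e^{-V}/\mathbb P(L\ge\ell)$ gives

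$$z''=kz',\qquad\text{where } k=zz'-V',\qquad k'=(z')^2-V''+zz'k.$$

Since $V'\ge0$, we have $k<0$ wherever $z<0$, and in particular near $\ell$.

Suppose that $k>0$ on a maximal open interval $(a,b)$. Then $a>\ell$, $k(a)=0$ and $k'(a)\ge0$, so $z'(a)^2\ge V''(a)_+$. On $(a,b)$, the function $z$ is positive and $z'$ is strictly increasing. Therefore

$$(z')^2>z'(a)^2\ge V''(a)_+\ge V''\quad\text{on }(a,b),$$

and hence $k'>0$ there. It follows that $b=\infty$ and that $k$ is bounded away from zero on $[a+1,\infty)$. Thus $z'$, and with it $z$, grows at least exponentially.

On the other hand, $V''$ is bounded above. So $\mathbb P(L>y)\ge e^{-Cy^2}$ for some constant $C$ and all large $y$, which forces $z(y)=O(y)$. This contradiction shows that $k\le0$, so $z$ is concave. $\square$
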